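# Exact embeddings for knowledge graphs: peelable sets and the optimal dimension of tensor factorization models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A knowledge graph embedding is *fully expressive* if it can separate any set of true triples from the false ones. For the standard tensor factorization models, the dimensions known to suffice grow linearly with the number of entities or facts. We determine, up to a constant factor and for every set of facts, the dimension that CP, SimplE, ComplEx, RESCAL and TuckER need in order to represent all of its subsets. A greedy procedure called PEEL computes the answer. With $N$ facts, the worst case has order $N^{2/3}$ for the first three models and $N^{1/2}$ for the last two. For sparse graphs the dimension does not depend on the size of the graph.

The results follow from a characterization for Tucker models of any order and shape. If PEEL removes every fact, an exact embedding can be built in randomized polynomial time. If it stops early, a random half of the facts is unlikely to have an embedding in a dimension smaller by a constant factor. One additional logarithmic factor gives embeddings with short integer coordinates. The same procedure identifies the triples on which link prediction can be guaranteed to generalize.

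## Introduction

A knowledge graph is a directed graph with labeled edges. Each fact $(h,r,t)$ says that a head entity $h$ stands in relation $r$ to a tail entity $t$: a person works for a company, a drug binds a protein, one word is a kind of another. Embedding models assign parameters to the entities and relations and combine them into a score. The score should be positive on the facts and negative elsewhere.

A basic question about such a model is how large its dimension must be. Suppose there are $n$ entities, $m$ relations and $N$ facts.- Dimension $nm$ suffices for ComplEx (Trouillon et al., 2017).
- Dimension $\min(nm,N+1)$ suffices for SimplE (Kazemi and Poole, 2018).
- Dimension $n$ suffices for RESCAL (Wang et al., 2018).
- Entity dimension $n$ and relation dimension $m$ suffice for TuckER (Balažević et al., 2019).

These constructions spend a coordinate on every entity or every fact, whereas the models are typically used with a few hundred coordinates. To our knowledge, no earlier result determines the dimension needed for a general set of facts in any of these models.

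This paper answers that question in three parts. Section 1 gives an algorithm, PEEL, that assigns each fact to a block of parameters with room for it. Section 2 works through three graphs and shows that sizes and degrees alone do not determine the answer. Section 3 proves that PEEL is correct up to a constant factor in the dimension.

Several features of the theory are new. First, the upper and lower bounds match for each set of facts, provided that the model must also handle its subsets. Second, the results cover models whose facts share a relation matrix or a core tensor. How much these parameters can store depends on how the facts are spread along lines and planes, and we identify this dependence. Third, the embedding gets all $n^2m-N$ false triples right at no cost beyond a constant factor. Finally, the results allow unequal dimensions and facts of any fixed arity.

## 1 Embedding a knowledge graph

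Write $\langle x,y,z\rangle=\sum_u x(u)y(u)z(u)$. In dimension $d$, the five models score $(h,r,t)$ as follows.

| Model | Score | Parameters |
|---|---|---|
| CP | $\langle \alpha_h,w_r,\beta_t\rangle$ | vectors in $\mathbb R^d$ |
| SimplE | $\frac12\langle \alpha_h,w_r,\beta_t\rangle+\frac12\langle \alpha_t,w'_r,\beta_h\rangle$ | vectors in $\mathbb R^d$ |
| ComplEx | $\operatorname{Re}\langle e_h,w_r,\bar e_t\rangle$ | vectors in $\mathbb C^d$ |
| RESCAL (Nickel et al., 2011) | $e_h^TW_re_t$ | $e_i\in\mathbb R^d$, $W_r\in\mathbb R^{d\times d}$ |
| TuckER | $\langle W,e_h\otimes w_r\otimes e_t\rangle$ | vectors in $\mathbb R^d$, $W\in\mathbb R^{d\times d\times d}$ |

TuckER may also use different dimensions for entities and relations.

### 1.1 Two general forms

It helps to treat an entity's roles as head and as tail separately. Fix $q\ge2$ and disjoint finite nonempty sets $I_1,\dots,I_q$. Let
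$$\Omega=I_1\times\dots\times I_q,\qquad \nu=|I_1|+\dots+|I_q|.$$
A set of facts is a subset $F\subseteq\Omega$. For a knowledge graph, $q=3$, the set $I_2$ holds the relations, and $I_1,I_3$ are two copies of the entity set.

**Definition 1.** Let $D=(D_1,\dots,D_q)$ be positive integers. A **Tucker score** of size $D$ is a function
$$s(z)=\langle W,\;x_{z_1}\otimes\dots\otimes x_{z_q}\rangle ,\qquad z\in\Omega,$$
where $x_i\in\mathbb R^{D_b}$ for $i\in I_b$ and the **core** $W$ is a $D_1\times\dots\times D_q$ array. A **CP score** of dimension $d$ is $s(z)=\sum_{u=1}^d\prod_b x_{z_b}(u)$. A score **represents** $F$ if it is positive on $F$ and negative on $\Omega\setminus F$.

Sizes add when scores are added: concatenate the vectors and use a block diagonal core.

### 1.2 The PEEL algorithm

For $H\subseteq\Omega$, $z\in\Omega$ and $J\subseteq[q]$, the **$J$-fiber** of $H$ through $z$ is
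$$H_J(z)=\{y\in H: y_b=z_b\text{ for all }b\notin J\}.$$
A fiber is a *line* if $|J|=1$ and a *slice* if $|J|=q-1$.

There are $q+1$ **owners** of parameters. Owner $a\in[q]$ has the vectors $x_i$ with $i\in I_a$, and owner $0$ has the core. Put
$$S_a=[q]\setminus\{a\},\qquad D_J=\prod_{b\in J}D_b,\qquad D_0=D_{[q]},\qquad c(a,J)=\min(D_a,D_J).$$
In particular $S_0=[q]$. To treat the owners alike, give every point of $\Omega$ the same dummy coordinate $z_0$.

**Definition 2.** Under the **Tucker rule** with size $D$, a fact $z\in H$ is **free** in $H$ for owner $a\in\{0,\dots,q\}$ if
$$|H_J(z)|\le c(a,J)\qquad\text{for every nonempty }J\subseteq S_a. \tag{1}$$
Under the **CP rule** with dimension $d$, it is free for owner $a\in[q]$ if $|H_{S_a}(z)|\le d$.

> **PEEL**
>
> Input: a set of facts $F$, and either a size $D$ or a dimension $d$.
>
> (1) Set $H=F$.
>
> (2) While some $z\in H$ is free in $H$ for some owner $a$, assign $z$ to $a$ and delete it from $H$.
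>
> Output: the ordered list of assignments and the **remainder** $H$.

A fact that is free in $H$ is free in every subset of $H$ containing it. So the remainder is the largest subset of $F$ with no free fact, whatever the order of deletion.

Call $F$ **$D$-peelable** if the Tucker rule leaves no remainder. This property passes to subsets of $F$ and to larger sizes. The least $d$ at which the CP rule leaves no remainder is the degeneracy of the hypergraph $F$, written $\delta(F)$. For $q=3$, also define
$$\delta_R(F)=\min\{d:F\text{ is }(d,d^2,d)\text{-peelable}\},\qquad \delta_T(F)=\min\{d:F\text{ is }(d,d,d)\text{-peelable}\}.$$

### 1.3 Interpreting the capacities

Hold every parameter fixed except those of owner $a$. The scores on a $J$-fiber are then linear functions of $D_a$ parameters. They are also linear in $\bigotimes_{b\in J}x_{z_b}$, which lies in a space of dimension $D_J$. So the owner controls at most $c(a,J)$ degrees of freedom on that fiber. Condition (1) asks that no relevant fiber through $z$ exceed this count.

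With $D=(d,d^2,d)$, a fact that is free for the core is also free for its relation. Thus $(h,r,t)$ is free exactly when one of the following holds among the remaining facts.

1. At most $d$ facts have head $h$.
2. At most $d$ facts have tail $t$.
3. Relation $r$ has at most $d^2$ facts, of which at most $d$ have head $h$ and at most $d$ have tail $t$.

## 2 Examples where sizes and degrees mislead

Let $\dim(F)$ be the least dimension in which a given model represents every subset of $F$. Corollary 3.1 shows that $\dim(F)$ has order $\delta(F)$ for CP, SimplE and ComplEx. It has order $\delta_R(F)$ for RESCAL and $\delta_T(F)$ for TuckER.

### 2.1 A growing graph with hubs

Add entities one at a time, each with at most $b$ facts linking it to earlier entities in either direction. Early entities may acquire very large in- and out-degrees. In any subset of the facts, however, the latest entity appears at most $b$ times. So $\delta(F)\le b$, and SimplE represents the graph in dimension $6b+3$, whatever $n$ and $m$ are.

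### 2.2 An addition table

Let both the entities and the relations be $\mathbb Z_n$, and let $F=\{(h,r,h+r)\}$. Each line through a fact has one fact, each slice has $n$, and there are $n^2$ in total. Therefore
$$\delta(F)=n,\qquad \delta_T(F)=\lceil n^{2/3}\rceil,\qquad \delta_R(F)=\lceil n^{1/2}\rceil .$$

The complete table is represented by $\cos(2\pi(h+r-t)/n)-\cos(\pi/n)$, which has constant dimension. Deleting a random half of its facts raises the required dimension to the orders displayed. This is why the lower bounds concern subsets. It is also a natural requirement, since a recorded knowledge graph contains only some of the true facts.

### 2.3 One star for each relation

On the same entities and relations, let $F=\{(r,r,t):r,t\in\mathbb Z_n\}$. Every head, relation and tail has $n$ facts, exactly as in the addition table. But the facts of each relation now lie on a single line, so
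$$\delta(F)=\delta_T(F)=\delta_R(F)=n.$$
RESCAL needs dimension of order $n$ here and of order $\sqrt n$ in the previous example. No function of the degrees can distinguish the two.

## 3 The optimal dimension

Throughout, $C$ denotes a positive integer that depends only on $q$.

### 3.1 Exact representation

**Theorem 3.1.** *There is a constant $C$ such that the following hold for every $F\subseteq\Omega$ and every size $D$.*

*(a) Suppose $F$ is $D$-peelable. For any weights $\omega:F\to(0,\infty)$, some Tucker score of size $CD$ equals $\omega$ on $F$ and is at most $-1$ elsewhere. For rational weights, it can be found in expected time polynomial in $\nu$, $D_1,\dots,D_q$ and the bit length of the weights.*

*(b) Suppose PEEL with size $CD$ leaves a nonempty remainder $H$. Keep each fact of $F$ independently with probability $1/2$. The probability that some Tucker score of size $D$ represents the kept set is at most $2^{-|H|/2}$.*

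*Both statements also hold for CP scores and the CP rule. In that case, dimension $q(2\delta(F)+1)$ suffices in (a).*

Part (a) is proved in Appendix A and part (b) in Appendix B. The weights are arbitrary, so the score can also reproduce any ranking of the facts.

For part (a), each free fact yields a function that is positive at that fact, zero on the facts deleted later, and nonpositive everywhere else. A triangular linear system combines these functions. The main task is to place all the functions of one owner in a single small space, although they vanish on unrelated sets. For part (b), the overloaded fibers of the remainder force the Jacobian of the model to have low rank, even when the model has more parameters than there are facts.

**Corollary 3.1.** *There is an absolute constant $C$ such that every nonempty knowledge graph $F$ satisfies the following bounds.*

| Model | Lower bound on $\dim(F)$ | Upper bound on $\dim(F)$ |
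|---|---|---|
| CP, SimplE | $\delta(F)/C$ | $6\delta(F)+3$ |
| ComplEx | $\delta(F)/C$ | $12\delta(F)+6$ |
| RESCAL | $\delta_R(F)/C$ | $12\delta_R(F)$ |
| TuckER | $\delta_T(F)/C$ | $C\delta_T(F)$ |

*For TuckER with unequal dimensions, $(d_e,d_r,d_e)$-peelability implies that dimensions $(Cd_e,Cd_r)$ represent every subset of $F$. Conversely, if dimensions $(d_e,d_r)$ do so, then $F$ is $(Cd_e,Cd_r,Cd_e)$-peelable.*

**Corollary 3.2.** *Consider all knowledge graphs with at most $N$ facts and $m$ relations, on any number of entities. The largest dimension that any of them requires is*
$$\Theta\big(\min\{N^{2/3},\sqrt{Nm}\}\big)$$
*for CP, SimplE and ComplEx. It is $\Theta(\sqrt N)$ for RESCAL and for TuckER with equal dimensions.*

The corollaries in this section are proved in Appendix D.

### 3.2 Bounded precision

The coordinates in Theorem 3.1 may have polynomially many bits. The next theorem avoids this at the cost of a logarithmic factor.

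**Theorem 3.2.** *Let $F$ be $D$-peelable, let $A:\Omega\to[-1,1]$ vanish off $F$, and let $0<\epsilon<1$. Some Tucker score $s$ of size $C\lceil\epsilon^{-2}\log\nu\rceil D$ satisfies*
$$\max_{z\in\Omega}|s(z)-A(z)|\le\epsilon .$$
*The same holds for a CP score of dimension $C\lceil\epsilon^{-2}\log\nu\rceil\delta(F)$. If $A$ is the indicator of $F$ and $\epsilon=1/4$, a positive multiple of $s$ has integer parameters with $O(\log\nu)$ bits.*

The proof is in Appendix C. In the last case, $s-1/2$ represents $F$ and stays at least $1/4$ away from zero.

The logarithm is necessary for uniform approximation. A matching with $n$ edges in one relation is $(1,1,1)$-peelable. A matrix within $1/4$ of the $n\times n$ identity has rows of $\ell_\infty$ norm at most $5/4$, at mutual distance at least $1/2$. If its rank is $k$, comparing volumes in its row space gives $n\le6^k$.

### 3.3 Link prediction

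Now let $F$ be a set of candidate triples, each labeled true or false. Each label is revealed independently with probability $1/2$, and the learner must predict the others.

**Corollary 3.3.** *The following hold for Tucker scores, and likewise for CP scores.*

*(a) Let $F'$ be the set that PEEL deletes at size $D$. For every learner, there is a labeling represented by a score of size $CD$ on which the learner makes at least $|F'|/4$ expected mistakes in $F'$.*

*(b) Let $H$ be the remainder at size $KD$, for an integer $K\ge C$, and fix any labeling. With probability at least $1-2e^{-|H|/K}$, the following holds for every score of size $D$ with no zeros on $H$. Its numbers of mistakes on the revealed and hidden parts of $H$ differ by at most*
$$C|H|\sqrt{(\log K)/K}.$$

So the model guarantees nothing on the triples that are peeled at a smaller size. On the triples that survive at a larger size, training error controls test error.

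## 4 Discussion

### 4.1 Related sign rank and counting methods

Alon et al. (1985) used polynomials in one variable to show that a Boolean matrix with $k$ ones in each row has sign rank at most $2k+1$. Our CP construction builds on this device. For a single relation, Chanpuriya et al. (2020, 2023) gave exact embeddings whose dimension is linear in the maximum degree or quadratic in the arboricity. Bangachev et al. (2026) study margins for sparse retrieval matrices, and Gokhale et al. (2026) study reachability matrices. In a matrix factorization the core can be absorbed into the row vectors, so the distinction between lines and slices does not arise.

Badreddine et al. (2025) apply the one-variable argument to the matrix with a row for each head–relation pair. That gives each pair an unconstrained vector, which the five models here do not provide. Nickel et al. (2014) bound the RESCAL rank needed to reproduce the zeros and ones exactly, a stronger requirement than reproducing signs.

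Counting sign patterns with the theorem of Warren (1968) is standard for low rank models (Alon et al., 1985; Srebro et al., 2004). Nickel and Tresp (2013) and Khavari and Rabusseau (2021) apply it to tensor models on the complete grid, using the total number of parameters. Section 2.3 shows that this count does not suffice for a general set of facts. We use the rank of the Jacobian instead, a quantity that also governs matrix completion (Király et al., 2015).

The CP rule is the usual degeneracy ordering (Matula and Beck, 1983), and storing each edge at one endpoint is the idea behind the adjacency labels of Kannan et al. (1992). Appendix C combines the output of PEEL with tensor product memories (Smolensky, 1990). Nichani et al. (2025) analyze the capacity of such memories with random embeddings.

### 4.2 Conclusion

For CP and Tucker models, counting degrees of freedom on each fiber gives the only obstruction, up to a constant factor, to representing all subsets of a set of facts. PEEL checks these counts and supplies the order in which to build the embedding.

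Two quantitative questions remain. The constant for general Tucker models is large and grows quickly with $q$. We also do not know whether the optimal dimension can be attained with $O(\log\nu)$-bit coordinates when only the signs must be correct.

# Supplementary materials

## A Constructing the score

This appendix proves Theorem 3.1(a). Let $z^1,\dots,z^N$ be the facts in the order in which PEEL deletes them.

### A.1 Reduction to one fact at a time

A **bump** for $z\in H$ is a function $f:\Omega\to\mathbb R$ such that
$$f(z)=1,\qquad f=0\text{ on }H\setminus\{z\},\qquad f\le0\text{ on }\Omega\setminus\{z\}.$$

**Lemma A.1.** *For each $k$, let $f_k$ be a bump for $z^k\in\{z^k,\dots,z^N\}$. There are $\lambda_k>0$ such that $s=-1+\sum_k\lambda_kf_k$ equals $\omega$ on $F$ and is at most $-1$ elsewhere.*

*Proof.* For $k=N,N-1,\dots,1$, set
$$\lambda_k=1+\omega(z^k)-\sum_{l>k}\lambda_lf_l(z^k).$$
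Each $f_l(z^k)$ in this sum is nonpositive, so $\lambda_k>0$ by induction. Since $f_l(z^k)=0$ for $l<k$, we get $s(z^k)=\omega(z^k)$. Off $F$, every bump is nonpositive. ∎

Give each index $i\in I_1\cup\dots\cup I_q$ a positive integer **label** $\xi_i$, with all labels distinct. For a polynomial $P$ in $X_1,\dots,X_q$, write $P(y)=P(\xi_{y_1},\dots,\xi_{y_q})$.

### A.2 Bumps for CP scores

Take the labels to be primes, so that the integer $u_a(y)=\prod_{b\in S_a}\xi_{y_b}$ determines $(y_b)_{b\in S_a}$. Let $d=\delta(F)$. If $z$ is free in $H$ for owner $a$, put
$$f(y)=\mathbf 1\{y_a=z_a\}\,\Big(1-2\big(u_a(y)-u_a(z)\big)^2\Big)\prod_{y'\in H_{S_a}(z)\setminus\{z\}}\left(\frac{u_a(y)-u_a(y')}{u_a(z)-u_a(y')}\right)^2. \tag{2}$$
This is a bump. Apart from the indicator, it is a polynomial of degree at most $2d$ in $u_a(y)$. Any linear combination of the bumps of owner $a$ and a constant therefore has the form
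$$\sum_{j=0}^{2d}x_{y_a}(j)\prod_{b\in S_a}\xi_{y_b}^{\,j}.$$
This is a CP score of dimension $2d+1$. Adding over the $q$ owners and applying Lemma A.1 proves the CP case.

### A.3 Interpolation on one fiber

**Lemma A.2.** *Let $z\in\Omega$, let $J\subseteq[q]$ be nonempty, and let $Y$ be a set of points that each differ from $z$ in every coordinate of $J$. Let $\mathcal M$ be a set of more than $|Y|$ distinct monomials in $(X_b)_{b\in J}$, each of degree at most $\Delta$.*

*There is a nonzero polynomial $R$ in the labels, of degree at most $(|Y|+1)\Delta$, with the following property. Whenever $R(\xi)\ne0$, some $P\in\operatorname{span}\mathcal M$ satisfies $P(z)=1$ and vanishes on $Y$.*

*Proof.* First regard the labels as indeterminates, and let $v(y)=(\mu(y))_{\mu\in\mathcal M}$. Let $\mathbb K$ be the field of rational functions in all labels other than $\xi_{z_b}$, $b\in J$. For $y\in Y$, the vector $v(y)$ has entries in $\mathbb K$. Since $|Y|<|\mathcal M|$, some nonzero $\gamma\in\mathbb K^{\mathcal M}$ satisfies $\gamma^Tv(y)=0$ for all $y\in Y$.

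The entries of $v(z)$ are distinct monomials in the omitted labels, so $\gamma^Tv(z)\ne0$. Thus, if the vectors $v(y)$, $y\in Y$, have rank $\rho$, appending $v(z)$ raises the rank to $\rho+1$. Let $R$ be a nonzero minor of order $\rho+1$ of the enlarged matrix.

Now substitute numbers with $R(\xi)\ne0$. Substitution cannot raise the rank of the vectors $v(y)$, so $v(z)$ remains outside their span. A linear functional that equals one on $v(z)$ and vanishes on that span gives $P$. ∎

### A.4 Bumps for Tucker scores

Let $\pi_b$ be the $b$th prime, and let $p_b$ be its least power exceeding $D_b$. The numbers $p_1,\dots,p_q$ are pairwise coprime, and $D_b<p_b\le\pi_bD_b$. For each owner $a$, define
$$\mu_{a,w}=\prod_{b\in S_a}X_b^{\,w\bmod p_b},\qquad \mathcal Q_a=\operatorname{span}\{\mu_{a,w}:0\le w<D_a\}.$$
The space $\mathcal Q_a$ has two useful properties. It stays large when restricted to a fiber, and products of boundedly many of its elements span a space of dimension $O(D_a)$.

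*Restriction to a fiber.* Let $z$ be free in $H$ for owner $a$. For nonempty $J\subseteq S_a$, let $Y_J$ be the set of facts in $H$ that differ from $z$ in exactly the coordinates $J$. By (1), $|Y_J|<c(a,J)$. The monomials
$$\prod_{b\in J}X_b^{\,w\bmod p_b},\qquad 0\le w<c(a,J),$$
are distinct by the Chinese remainder theorem, because $c(a,J)\le\prod_{b\in J}p_b$. On points that agree with $z$ off $J$, each of them is a constant multiple of the corresponding $\mu_{a,w}$. So, provided its polynomial $R$ does not vanish, Lemma A.2 gives $P_J\in\mathcal Q_a$ with $P_J(z)=1$ and $P_J=0$ on $Y_J$.

The whole run of PEEL involves at most $2^qN$ such polynomials $R$, each of degree at most $N\sum_bp_b$. Multiply them together with all differences of two labels. A nonzero polynomial of degree $\Delta$ vanishes at a uniform point of $\{1,\dots,L\}^\nu$ with probability at most $\Delta/L$ (Schwartz, 1980). Hence, for $L=2(2^qN^2\sum_bp_b+\nu^2)$, random labels meet all the requirements with probability at least $1/2$. Fix such labels and put
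$$f(y)=\mathbf 1\{y_a=z_a\}\Big(1-2\sum_{b\in S_a}(\xi_{y_b}-\xi_{z_b})^2\Big)\prod_{\emptyset\ne J\subseteq S_a}P_J(y)^2. \tag{3}$$
Then $f(z)=1$. If $y\ne z$ and $y_a=z_a$, the middle factor is negative, so $f(y)\le0$. If also $y\in H$, then $y$ lies in some $Y_J$ and $f(y)=0$. So $f$ is a bump.

*Products.* Let $B=2^{q+1}$. The product in (3) has fewer than $B$ factors from $\mathcal Q_a$. Consider a product of fewer than $B$ monomials $\mu_{a,w_k}$, and let $w=\sum_kw_k$. Its exponent of $X_b$ is less than $Bp_b$ and is congruent to $w$ modulo $p_b$. The middle factor of (3) adds at most two to each exponent. So every exponent vector in the polynomial part of (3) belongs to
$$\mathcal U_a=\Big\{\big((w\bmod p_b)+j_bp_b+e_b\big)_{b\in S_a}:\ 0\le w<BD_a,\ \ 0\le j_b<B,\ \ 0\le e_b\le2\Big\}.$$
This set does not depend on $z$ or $H$. It has at most $B(3B)^qD_a$ elements, and its $b$th coordinate takes at most $(B+2)p_b$ values.

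*Assembling the score.* Any linear combination of the bumps of owner $a$ and a constant has the form
$$\sum_{u\in\mathcal U_a}x_{y_a}(u)\prod_{b\in S_a}\xi_{y_b}^{\,u_b}. \tag{4}$$
This is a Tucker score. In each mode $b\in S_a$, the vector of index $i$ lists the required powers of $\xi_i$, and has length at most $(B+2)\pi_bD_b$.

For $a=0$, the coefficients in (4) form the core. For $a\ge1$, index $i\in I_a$ has the vector $(x_i(u))_{u\in\mathcal U_a}$. The core then has entry one where coordinate $u$ in mode $a$ meets the powers $u_b$ in the other modes, and zero elsewhere.

In both cases, (4) has size $O(D_b)$ in every mode $b$. Adding the $q+1$ scores and applying Lemma A.1 proves existence.

Given the labels, the $P_J$ and the $\lambda_k$ solve rational linear systems of polynomial size. If two labels coincide or a system has no solution, draw the labels again. The expected running time is polynomial. ∎

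## B Counting sign vectors

A *sign vector* of a map into $\mathbb R^M$ is an element of $\{-1,1\}^M$ giving the signs of one of its values. Warren (1968) proved that $M\ge k$ real polynomials of degree at most $\Delta$ in $k$ variables have at most $(4e\Delta M/k)^k$ sign vectors. The next lemma replaces the number of variables by the rank of the Jacobian.

**Lemma B.1.** *Let $\Phi:\mathbb R^P\to\mathbb R^M$ be a polynomial map of degree at most $\Delta$, and let $0<\gamma\le1$. Suppose its Jacobian has rank at most $\gamma M/2$ at every point of $\mathbb C^P$. Then $\Phi$ has at most $(4e\Delta/\gamma)^{\gamma M}$ sign vectors.*

*Proof.* We use the following standard facts about a polynomial map from $\mathbb C^P$ to $\mathbb C^M$ (Mumford, 1976, Chapters 2 and 3). The Zariski closure of its image is irreducible, has dimension equal to the maximum rank of its Jacobian, and equals the Euclidean closure of its image.

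Let $\rho$ be the maximum rank for $\Phi$. If $\rho=0$, the map is constant and there is nothing to prove. Otherwise choose a complex point at which the rank is $\rho$, and $\rho$ variables whose columns are independent there. Freeze the other variables at that point. This gives a map $\Psi:\mathbb C^\rho\to\mathbb C^M$ of degree at most $\Delta$.

The closures of $\Psi(\mathbb C^\rho)$ and $\Phi(\mathbb C^P)$ are irreducible of the same dimension, and one contains the other. They are therefore equal, so every value of $\Phi$ is a limit of values of $\Psi$. Consequently every sign vector of $\Phi$ on $\mathbb R^P$ is a sign vector of $\operatorname{Re}\Psi$, a polynomial map in $k=2\rho\le\gamma M$ real variables. Warren's bound is increasing in $k$ on $(0,M]$, which gives the claim. ∎

**Proposition B.1.** *Let $K\ge K_0=(q+1)2^{q+1}$, and suppose that a nonempty set $H$ has no free fact at size $KD$. The Tucker scores of size $D$ have at most*
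$$\big(4e(q+1)K/K_0\big)^{K_0|H|/K} \tag{5}$$
*sign vectors on $H$. The same holds for CP scores and the CP rule.*

*Proof.* The map from the parameters to $(s(z))_{z\in H}$ has degree at most $q+1$. Fix a complex parameter value, and let $\mathcal J_a$ be the columns of the Jacobian that belong to owner $a$.

For nonempty $J\subseteq S_a$, the rows of $\mathcal J_a$ indexed by one $J$-fiber have rank at most $c(a,J)$. Indeed, they are supported on the same $D_a$ columns. They are also the images of the tensors $\bigotimes_{b\in J}x_{z_b}\in\mathbb C^{D_J}$ under one linear map.

Call such a fiber *heavy for $a$* if it contains more than $Kc(a,J)$ facts of $H$. Multiplying $D$ by $K$ multiplies each capacity by at least $K$. Since no fact is free at size $KD$, the fibers that are heavy for $a$ cover $H$. For each $J$, the $J$-fibers are disjoint. Hence
$$\operatorname{rank}\mathcal J_a\le\sum_{\emptyset\ne J\subseteq S_a}\ \sum_{\text{heavy }J\text{-fibers}}c(a,J)\le\frac{2^q|H|}{K}.$$
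The full Jacobian therefore has rank at most $(q+1)2^q|H|/K$. Apply Lemma B.1 with $\gamma=K_0/K$.

Under the CP rule, every nonempty slice of $H$ has more than $Kd$ facts. So at most $|H|/(Kd)$ indices of each mode appear in $H$. The scores on $H$ then depend on at most $q|H|/K$ parameters, and the same application of Lemma B.1 gives (5). ∎

*Proof of Theorem 3.1(b).* For all sufficiently large $K$, depending only on $q$, the bound (5) is at most $2^{|H|/2}$. The kept set determines a uniformly random element of $\{-1,1\}^H$. Any score representing the kept set has this sign vector on $H$. So such a score exists with probability at most $2^{-|H|/2}$. ∎

## C Embeddings of bounded precision

This appendix proves Theorem 3.2. Assume $F$ is nonempty. Replacing each $D_b$ by $\min(D_b,|F|)$ preserves peelability, so assume also that $D_b\le\nu^q$. Put $\epsilon'=\epsilon/(2q+1)$ and $\kappa=C'\lceil\epsilon^{-2}\log\nu\rceil$, where the integer $C'$ is large in terms of $q$.

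Let $F^a$ be the set of facts assigned to owner $a$, and let $F^{a,i}=\{z\in F^a:z_a=i\}$. Then
$$|F^a_J(y)|\le c(a,J)\qquad\text{for all }y\in\Omega\text{ and nonempty }J\subseteq S_a. \tag{6}$$
To see this, apply (1) to the first fact of $F^a_J(y)$ that PEEL deletes.

### C.1 Tucker scores

For $i\in I_b$, let $g_i$ have $\kappa D_b$ independent coordinates, uniform on $\pm(\kappa D_b)^{-1/2}$. Define
$$\phi_a(y)=\bigotimes_{b\in S_a}g_{y_b},\qquad T_{a,i}=\sum_{z\in F^{a,i}}A(z)\phi_a(z).$$
Grouping the facts by the set of coordinates in which they differ from $y$ gives
$$\langle T_{a,y_a},\phi_a(y)\rangle=A(y)\mathbf 1\{y\in F^a\}+\sum_{\emptyset\ne J\subseteq S_a}E_J,\qquad E_J=\sum_zA(z)\prod_{b\in J}\langle g_{z_b},g_{y_b}\rangle .$$
The last sum runs over the $z\in F^a$ that differ from $y$ in exactly the coordinates $J$.

Condition on the vectors $g_{y_b}$. The terms of $E_J$ are orthogonal, and each has second moment at most $1/(\kappa^{|J|}D_J)$. By (6), $\|E_J\|_2\le\kappa^{-|J|/2}$.

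A polynomial $E$ of degree $j$ in independent uniform signs satisfies $\|E\|_p\le p^{j/2}\|E\|_2$ for $p\ge2$ (O'Donnell, 2014, Theorem 9.21). So for $2\le p\le\kappa$, Markov's inequality gives $|E_J|\le e\sqrt{p/\kappa}$ with probability at least $1-e^{-p}$.

Take $p$ to be a large multiple of $\log\nu$, and then take $C'$ large. A union bound over $a$, $J$ and $y$ shows that some choice of the $g_i$ satisfies
$$\big|\langle T_{a,y_a},\phi_a(y)\rangle-A(y)\mathbf 1\{y\in F^a\}\big|\le\epsilon'\qquad\text{for all }a\text{ and }y. \tag{7}$$
Fix this choice. For $a=0$, the inner product in (7) is already a Tucker score of size $\kappa D$. Call it $s_0$.

For $a\ge1$, the tensor $T_{a,i}$ must be compressed. By (6) and (7),
$$\|T_{a,i}\|^2=\sum_{z\in F^{a,i}}A(z)\langle T_{a,i},\phi_a(z)\rangle\le2D_a .$$
Let $G_a$ be a matrix of independent uniform signs with $\kappa D_a$ rows, and put
$$s_a(y)=\frac{\langle G_aT_{a,y_a},\,G_a\phi_a(y)\rangle}{\kappa D_a}.$$
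This is a Tucker score of size $\kappa D$, with core $G_a/(\kappa D_a)$ and vectors $G_aT_{a,i}$ in mode $a$.

The value $s_a(y)$ is an average of $\kappa D_a$ independent products of two subgaussian variables. Each product has mean $\langle T_{a,y_a},\phi_a(y)\rangle$ and subexponential norm $O(\sqrt{D_a})$. By Bernstein's inequality (Vershynin, 2018, Section 2.8), the average differs from its mean by more than $\epsilon'$ with probability at most
$$2\exp\Big(-c_0\kappa D_a\min\big\{\epsilon'^2/D_a,\ \epsilon'/\sqrt{D_a}\big\}\Big)=2e^{-c_0\kappa\epsilon'^2},$$
where $c_0>0$ is absolute. Another union bound gives matrices $G_a$ for which no such deviation occurs. Then $s=s_0+\dots+s_q$ has size $(q+1)\kappa D$ and error at most $(2q+1)\epsilon'=\epsilon$.

Suppose $A$ is an indicator. Replace each $g_i$ by its vector of signs and omit the divisors $\kappa D_a$. This multiplies every $s_a$ by the same number $\kappa^qD_{[q]}$. All parameters become integers of magnitude at most $|F|\kappa^qD_{[q]}$, which is polynomial in $\nu$ when $\epsilon=1/4$.

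### C.2 CP scores

Let $d=\delta(F)$ and use the assignments of the CP rule, so that $|F^{a,i}|\le d$. Give each index a vector $g_i$ of $\kappa d$ independent uniform signs. For $a\in[q]$, put $\chi_{a,u}(y)=\prod_{b\in S_a}g_{y_b}(u)$ and
$$s_a(y)=\frac1{\kappa d}\sum_{u=1}^{\kappa d}\Big(\sum_{z\in F^{a,y_a}}A(z)\chi_{a,u}(z)\Big)\chi_{a,u}(y).$$
This is a CP score of dimension $\kappa d$. The difference $s_a(y)-A(y)\mathbf 1\{y\in F^a\}$ is an average of $\kappa d$ independent centered variables, each with magnitude and variance at most $d$. By Bernstein's inequality, it exceeds $\epsilon'$ in magnitude with probability at most $2e^{-\kappa\epsilon'^2/3}$.

Take a union bound and add over $a$. When $A$ is an indicator, omitting the factor $1/(\kappa d)$ leaves integer parameters of magnitude at most $d$. ∎

## D Proofs of the corollaries

### D.1 Proof of Corollary 3.1

By Theorem 3.1(b), if scores of a given size represent every subset of $F$, then PEEL removes all of $F$ at $C$ times that size. By Theorem 3.1(a), the converse holds with the same loss, since peelability passes to subsets. It remains to compare the named models with the two general forms.

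*SimplE.* A CP score of dimension $d$ is a SimplE score of dimension $d$ with $w'=0$. A SimplE score of dimension $d$ is a CP score of dimension $2d$.

*ComplEx.* Expanding real and imaginary parts writes a ComplEx score of dimension $d$ as a CP score of dimension $4d$. In the other direction, each real CP term takes two complex coordinates:
$$\alpha_hw_r\beta_t=\operatorname{Re}\Big[(\alpha_h+\mathrm i\beta_h)\frac{(\mathrm i-1)w_r}{2}(\alpha_t-\mathrm i\beta_t)+(\alpha_h+\beta_h)\frac{w_r}{2}(\alpha_t+\beta_t)\Big].$$

*TuckER.* A TuckER score with dimensions $(d_e,d_r)$ is a Tucker score of size $(d_e,d_r,d_e)$. A Tucker score of that size is a TuckER score with dimensions $(2d_e,d_r)$, by concatenating each entity's head and tail vectors.

*RESCAL.* A RESCAL score of dimension $d$ is a Tucker score of size $(d,d^2,d)$. A set that is $(Cd,Cd^2,Cd)$-peelable is also $(Cd,(Cd)^2,Cd)$-peelable, which gives the lower bound.

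For the upper bound, let $d=\delta_R(F)$ and use the three cases of Section 1.3.

- In the first two cases, use the bump (2).
- In the third, use (3) with $a=2$. Obtain $P_J$ from Lemma A.2 with the $d^{|J|}$ monomials of degree less than $d$ in each variable of $J$. This bump has degree at most $4d-2$ in each of $X_1$ and $X_3$.

Choose distinct labels for which the polynomials $R$ are nonzero and the products in (2) are distinct. Such labels exist, since they need only avoid the zeros of finitely many nonzero polynomials.

Each entity stores the powers $0,\dots,4d-2$ of its head label and of its tail label. It also stores its two coefficient vectors from Section A.2, each of length $2d+1$. For each relation, the score of Lemma A.1 is a bilinear form in these entity vectors. Their length is $2(4d-1)+2(2d+1)=12d$. ∎

### D.2 Proof of Corollary 3.2

The class of graphs is closed under taking subsets. So it suffices to find the largest values of $\delta$, $\delta_R$ and $\delta_T$ in the class.

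If $\delta(F)=d$, some nonempty subset of $F$ has at least $d$ facts in each of its nonempty slices. It uses at most $N/d$ tails and at most $\min(m,N/d)$ relations. The slice of any one head then gives
$$d\le(N/d)\min(m,N/d),$$
so $d\le\min\{N^{2/3},\sqrt{Nm}\}$.

For the lower bound, put $m'=\min(m,\lfloor N^{1/3}\rfloor)$ and $k=\lfloor\sqrt{N/m'}\rfloor$, so that $k\ge m'$. The complete $k\times m'\times k$ grid has at most $N$ facts and degeneracy $km'\ge\sqrt{Nm'}/2$.

Next let $d=\lceil\sqrt N\rceil$, and let $H$ be any nonempty set of at most $N$ facts. If a nonempty slice has at most $d$ facts, those facts are free at size $(d,d,d)$. Otherwise each mode uses at most $N/d\le d$ indices, and every fact is free for the core. Thus $\delta_R\le\delta_T\le\lceil\sqrt N\rceil$. With $k=\lfloor\sqrt N\rfloor$, the complete $k\times1\times k$ grid has $\delta_R=\delta_T=k$. ∎

### D.3 Proof of Corollary 3.3

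For (a), the set $F'$ is itself $D$-peelable, in the same order. Label its triples independently and uniformly, and label all other triples false. By Theorem 3.1(a), every such labeling is represented at size $CD$. Each triple of $F'$ is hidden with probability $1/2$, and its label is then independent of everything the learner sees. So the expected number of mistakes, averaged over labelings, is at least $|F'|/4$. Some labeling attains this average.

For (b), assume $H$ is nonempty and fix a sign vector on it. The difference between its revealed and hidden mistakes is a sum of at most $|H|$ independent uniform signs. By Hoeffding's inequality, it exceeds $t$ in magnitude with probability at most $2e^{-t^2/(2|H|)}$. By Proposition B.1, the scores have $\exp(O(|H|\log K/K))$ sign vectors on $H$. A union bound with $t=C|H|\sqrt{(\log K)/K}$ completes the proof. ∎
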